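# Existence Conditions for Sequential Sampling of Zero-One Tables With General Structural Zeros

Claude

*Autonomous unpublished manuscript*

Sequential importance sampling builds an $m\times n$ zero-one table with fixed marginal sums one column at a time. To avoid dead ends it must know which columns can be completed to a table. Chen (2007) described these columns by a chain of partial-sum inequalities when every row and column has at most one structural zero. We give a description for arbitrary patterns and bound its size uniformly over the marginal sums. A single chain suffices for a staircase pattern with at most one further zero per column, and $O(m)$ inequalities suffice when rows and columns have boundedly many zeros. We need at most $(m+n)^{3t}$ inequalities when there is no $t\times t$ block of structural zeros, and at most $(1+m/k)^k$ when the rows form $k$ staircases. Both exponents have the optimal order. In general $m^{O(\nu\log m)}$ suffice, where $\nu$ is the order of the largest identity submatrix in the indicator matrix of the unconstrained cells. The conditional-Poisson distribution on the completable columns can be sampled and evaluated exactly, in polynomial time for fixed $t$ or $k$, and in quasi-polynomial time for polylogarithmic $\nu$.

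**Key Words:** Conditional-Poisson sampling; Cyclic flat; Exact test; Sequential importance sampling; Structural zero; Zero-one table.

## 1. INTRODUCTION

A cell of a zero-one table is a *structural zero* if it is required to contain 0. We call the other cells *open*. Exact tests in ecology, psychometrics, and network analysis compare an observed table with the uniform distribution on tables having the same marginal sums and structural zeros. Sequential importance sampling (SIS) approximates this distribution by drawing the columns in turn from a proposal whose probabilities are known exactly. A column is *feasible* if the rest of the table can still be filled in, and one infeasible column wastes the whole draw.

Chen, Diaconis, Holmes, and Liu (2005) described the feasible columns by lower bounds on partial sums when there are no structural zeros. Theorem 3 of Chen (2007) extends this to at most one structural zero in each row and column. Harrison (2009) used that description to sample the conditional-Poisson (CP) distribution restricted exactly to the feasible columns. Harrison and Miller (2013) allowed general patterns, but their proposal may then produce infeasible columns. Related constructions for digraphs, and for a forbidden matching together with a star, are due to Kim, Del Genio, Bassler, and Toroczkai (2012) and Erdős, Kiss, Miklós, and Soukup (2013).

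Whether a table exists for *one given* set of marginal sums is better understood. There are short criteria for one zero per column (Anstee 1982) and for a zero block (Brualdi and Dahl 2003). Mo, Chen, Khong, and Qiu (2019) gave a general criterion whose size is exponential in the number of distinct column patterns. A column sampler needs more, namely one system of inequalities that decides all candidate columns at once. Markov chains give polynomial-time approximate sampling for every pattern (Jerrum, Sinclair, and Vigoda 2004), but they provide neither such a system nor exact proposal probabilities.

In this article we extend Chen's theorem to all patterns. We identify a canonical system of inequalities and bound its size in terms of the pattern. We also show how far any linear system could improve on these bounds, and we use the system for exact CP sampling. For classes of patterns closed under permuting and deleting rows and columns and erasing zeros, this determines exactly when systems of polynomial size exist.

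Section 2 describes patterns that motivate the extension, and Section 3 fixes notation. Section 4 states the existence conditions and the lower bounds. Section 5 gives the sampler. Applications are in Section 6, and limitations are discussed in Section 7. The theorems are proved in the appendices.

## 2. MOTIVATING EXAMPLES

In a friendship network, the diagonal cells are structural zeros. If ties within a household are also excluded, each row and column has several structural zeros.

In an educational test, a structural zero marks an item that a person was not given. If each person receives an initial segment of one of $k$ booklets, the zeros within each booklet form a staircase. If items are assigned at random, the pattern has no visible structure.

In ecology, a species may be barred from islands outside its observed range. The finch data in Table 3 of Chen (2007) have 70 such cells. Chen's theorem did not apply to them, and they were analyzed with a sampler that sometimes fails.

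## 3. SEQUENTIAL IMPORTANCE SAMPLING

Consider zero-one tables with row sums $r_1,\dots,r_m$, column sums $c_1,\dots,c_n$, and set of structural zeros $\Omega$, where $n\ge2$. We assume that such a table exists, and we allow marginal sums to vanish. SIS draws tables $T$ from a proposal $q$ and weights them by $p(T)/q(T)$, where $p$ is the target. Failed draws have weight zero. Efficiency is measured by
$$\mathrm{cv}^2=\sum_T p(T)^2/q(T)-1 .$$
Deleting a sampled column leaves a problem of the same kind, so we concentrate on the first column.

Put $R=\{1,\dots,m\}$ and $C=\{2,\dots,n\}$. Let $a_{ij}$ be 1 for open cells and 0 otherwise. We abbreviate sums by $r(I)=\sum_{i\in I}r_i$, $a(I,K)=\sum_{i\in I,j\in K}a_{ij}$, and so on. Define
$$g(I)=r(I)-\sum_{j\in C}\min\{c_j,\,a(I,j)\},\qquad I\subseteq R. \tag{3.1}$$
A *candidate* is a zero-one vector $b$ with $b(R)=c_1$ and $b_i\le a_{i1}$ for all $i$. By the max-flow min-cut theorem (see Mirsky 1971, p. 205), a candidate is feasible if and only if
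$$b(I)\ge g(I)\quad\text{for all } I\subseteq R. \tag{3.2}$$
Under Chen's assumptions, these $2^m$ inequalities reduce to those for the initial segments of one ordering of the rows.

## 4. EXISTENCE CONDITIONS FOR GENERAL STRUCTURAL ZEROS

Borrowing a word that Chen uses for the binding initial segments, we call $I\subseteq R$ a *knot* if
$$g(H)<g(I)\ \text{ for all }H\subsetneq I,\qquad g(H)<g(I)+|H\setminus I|\ \text{ for all }H\supsetneq I. \tag{4.1}$$
The knots are the cyclic flats of the matroid whose bases are the zero sets of the zero-one solutions of (3.2) with $b(R)=c_1$. It is classical that cyclic flats and their ranks determine a matroid (see Bonin and de Mier 2008). The new content of Theorem 1 is therefore in parts (a)–(e).

A set of cells is a *staircase* if the sets of columns it occupies in the various rows are totally ordered by inclusion. A *$t\times t$ block* consists of the cells in any $t$ rows and any $t$ columns. Let $\nu$ be the largest order of a submatrix of $(a_{ij})_{i\in R,j\in C}$ that is a permutation matrix, with $\nu=1$ if there is none. The hypotheses below concern only the columns in $C$, and they are inherited by subtables.

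**Theorem 1.** *A candidate $b$ is feasible if and only if $b(I)\ge g(I)$ for every knot $I$. For all marginal sums, the knots and their number $N$ have the following properties.*

*(a) If $\Omega$ is the union of a staircase and a set with at most one cell per column, the knots are totally ordered by inclusion. Hence the rows can be ordered so that a candidate is feasible if and only if*
$$b_1+\dots+b_i\ge g(\{1,\dots,i\}),\qquad i=1,\dots,m. \tag{4.2}$$

*(b) If every row and column has at most $d\ge1$ structural zeros, then $N\le(m+1)(2ed)^{2d}$.*

*(c) If there is no $t\times t$ block of structural zeros, then $N\le(m+n)^{3t}$.*

*(d) If the rows split into $k$ groups, in each of which $\Omega$ is a staircase, then $N\le(1+m/k)^k$.*

*(e) For every pattern, $N\le(m+1)^{\gamma\nu\log(m+1)}$, where $\gamma$ is an absolute constant.*

The proof is in Appendices A and B. With an empty staircase, part (a) gives Chen's partial-sum description without his restriction on the rows and without sorting the columns. In that case the knots are explicit. A knot of size $s$, if there is one, consists of the $s$ rows with the largest values of
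$$r_i+\#\{j\in C:(i,j)\in\Omega,\ c_j\ge s\}. \tag{4.3}$$

Call a system of linear inequalities, with arbitrary real coefficients, a *description* if a candidate satisfies it exactly when the candidate is feasible. The next theorem is proved in Appendix C.

**Theorem 2.** *(i) Let $k,q$ be positive integers with $kq\ge2$. There is a problem with $m=2qk$ and $n=qk+3$, satisfying the hypothesis of Theorem 1(d) with $k$ groups and having $\nu=k$, for which every description has at least $(q+1)^k/(qk+1)$ inequalities.*

*(ii) Fix $t\ge6$. For all large $m$ there is a problem with $n\le m$ and no $t\times t$ block of structural zeros for which every description has at least $\gamma_t m^{\lfloor t/6\rfloor/2}$ inequalities. Here $\gamma_t>0$ depends only on $t$.*

*(iii) Take any pattern on $R\times C$ with $\nu\ge2$. Duplicate every row, add two fully open columns to $C$, and let the first column be fully open. This leaves $\nu$ unchanged, and for some marginal sums every description has at least $2^\nu/(\nu+1)$ inequalities.*

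Thus, for fixed $k$, the exponent in Theorem 1(d) is within 1 of the optimum. The exponent in (c) has the optimal order. The dependence on $\nu$ in (e) must be exponential. So must the dependence on $d$ in (b), because the example in (i) with $q=1$ has at most $2k-2$ structural zeros in each row and column.

## 5. SAMPLING ZERO-ONE TABLES WITHOUT REJECTION

Let $Z_1,\dots,Z_m$ be independent Bernoulli variables with rational success probabilities $p_i$, where $p_i=0$ if $(i,1)\in\Omega$. The *restricted CP distribution* is the law of $Z$ given that $Z$ is a feasible column. We assume that this event has positive probability.

**Theorem 3.** *(i) Given the knots and their values of $g$, one can draw from the restricted CP distribution, and evaluate its probabilities exactly, with $O(N^3m^3)$ arithmetic operations.*

*(ii) The knots can be listed in time polynomial in $m+n$ under the hypothesis of Theorem 1(c) with $t$ fixed, and under that of Theorem 1(d) with $k$ fixed.*

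*(iii) For every pattern, the knots can be listed in time $\exp\{O(\nu^2\log^4(m+n))\}$.*

The proof is in Appendix D. Part (ii) covers patterns with boundedly many zeros in each column, or in each row. When (4.2) applies and the ordering is known, the dynamic program of Harrison (2009) replaces (i) at a cost of $O(mc_1)$.

Chen's general-purpose sampler SIS-CP1 takes $p_i=r_i/\{1+a(i,C)\}$ for open cells $(i,1)$, and conditions only on $\sum Z_i=c_1$. Let SIS-CP3 use the same $p_i$ but draw each column from the restricted CP distribution.

**Corollary 1.** *For every pattern and all marginal sums, SIS-CP3 always returns a valid table, and every valid table has positive probability. For the same column order and any target, its $\mathrm{cv}^2$ is at most that of SIS-CP1.*

Indeed, if $p_i$ is 0 or 1, then every feasible column has $b_i=p_i$. So all feasible columns have positive probability. Conditioning on a smaller event can only increase these probabilities. Hence $q(T)$ does not decrease for any valid $T$.

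**Corollary 2.** *Consider a class of patterns closed under permuting or deleting rows and columns, and under making structural zeros open. If for some $t$ no member contains a $t\times t$ block of structural zeros, then descriptions of polynomial size exist and SIS-CP3 runs in polynomial time. Otherwise some members require descriptions of exponential size, and counting the feasible columns is #P-hard.*

The first case follows from Theorems 1 and 3. In the second case the class contains every pattern, so Theorem 2(i) applies. For hardness, present a transversal matroid on $R$ by as many sets as its rank, and let these sets be the open cells of the columns in $C$. Let the first column be fully open, and take all $r_i=1$ and $c_j=1$ for $j\in C$. The zero sets of the feasible columns are then the bases. Counting these is #P-complete (Colbourn, Provan, and Vertigan 1995).

## 6. APPLICATIONS

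### 6.1 Darwin's Finches

Leave out the large cactus ground finch in Table 3 of Chen (2007). The sets of forbidden islands of the other twelve species are nested. Starting from the empty set, they grow by the islands
$$\{K,P,Q\},\quad\{A,B,M\},\quad\{N\},\quad\{F,I\},\quad\{G,J,O\},\quad\{C\}.$$
The omitted row adds at most one zero to each column. Theorem 1(a) therefore applies, and at every step at most 13 partial-sum inequalities describe the feasible columns. The pattern also consists of two staircases, so Theorem 3(ii) finds the ordering.

### 6.2 Networks and Tests

For networks with households of size at most $d$, Theorem 1(b) gives a number of inequalities linear in the number of people. Theorem 1(d) covers designs with $k$ booklets. In both cases SIS-CP3 runs in polynomial time when the parameter is fixed.

Suppose instead that cells are structural zeros independently with a fixed probability $\zeta<1$. The expected number of permutation submatrices of order $s$ is at most $(mn)^s\zeta^{s(s-1)}$. Hence $\nu=O(\log(m+n))$ with probability tending to one. For almost all such patterns, SIS-CP3 therefore runs in quasi-polynomial time for all marginal sums.

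## 7. DISCUSSION

Chen's reduction of (3.2) to a short list of inequalities extends well beyond one zero per row and column, and Theorem 2 shows where it must stop. Invalid tables can also be avoided, for any pattern, by solving a flow problem before filling each cell. That method does not produce the restricted CP distribution or a description of its support.

Three limitations remain. First, we do not know whether the factor $\log(m+1)$ in Theorem 1(e) can be removed. Second, Corollary 1 is only a comparison. SIS can need exponentially many draws even without structural zeros (Bezáková, Sinclair, Štefankovič, and Vigoda 2012). Third, the listing algorithms were designed for their complexity bounds, and we report no numerical experiments.

## A. TWO LEMMAS ON KNOTS

For $I\subseteq R$ and $K\subseteq C$, define
$$u_i(K)=r_i-a(i,C\setminus K),\qquad v_j(I)=a(I,j)-c_j,$$
$$g(I,K)=\sum_{i\in I}u_i(K)-c(K)=r(I)-a(I,C)+\sum_{j\in K}v_j(I).$$
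Then $g(I)=\max_K g(I,K)$. Call a maximizing $K$ a *partner* of $I$. The partners are the sets that contain all $j$ with $v_j(I)>0$ and no $j$ with $v_j(I)<0$. Put
$$K(I)=\{j:v_j(I)>0\},\qquad I(K)=\{i:u_i(K)\ge1\}.$$
Both maps preserve inclusion. For a set $P$ of columns in $C$, let $\Gamma(P)$ be the set of rows with an open cell in $P$.

Given two pairs $(I,K)$ and $(I',K')$, we always write
$$A=I\setminus I',\quad A'=I'\setminus I,\quad P=K\setminus K',\quad P'=K'\setminus K,\quad X=a(A,P')+a(A',P).$$
The function $g(I,K)$ is $a(I,K)$ plus terms additive in $I$ and in $K$. Hence
$$g(I\cap I',K\cap K')+g(I\cup I',K\cup K')=g(I,K)+g(I',K')+X. \tag{A.1}$$
In particular $g(I)$ is supermodular. Also $g(\emptyset)=0$ and $g(R)=c_1$.

The first lemma is a standard fact about cyclic flats, written in our notation.

**Lemma 1.** *For each $S\subseteq R$ there is a knot $S^*$ with $g(S^*)-|S^*\setminus S|\ge g(S)$. It contains every knot contained in $S$, and it lies in every knot containing $S$. Moreover,*
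$$g(S^*)-b(S^*)\ge g(S)-b(S)\quad\text{for all }b\in\{0,1\}^m. \tag{A.2}$$

*Proof.* Let $x_i=1/(3m)$ on $S$ and $x_i=1-1/(3m)$ off $S$. Let $S^*$ maximize $g(I)-x(I)$. It is a knot because $0<x_i<1$. By integrality it also maximizes $g(I)-|I\setminus S|$. This gives the first inequality, and (A.2) follows from $b(S^*)\le b(S)+|S^*\setminus S|$.

Let $G$ be a knot. If $S\subseteq G$ and $S^*\not\subseteq G$, then
$$g(S^*)-g(S^*\cap G)\le g(S^*\cup G)-g(G)<|S^*\setminus G|.$$
So $S^*\cap G$ has a larger value of $g(I)-|I\setminus S|$, a contradiction. If $G\subseteq S$ and $G\not\subseteq S^*$, then $g(S^*\cup G)-g(S^*)\ge g(G)-g(G\cap S^*)>0$. So $S^*\cup G$ has a larger value, again a contradiction. ∎

**Lemma 2.** *Let $I,I'$ be knots with partners $K,K'$.*

*(i) $I=I(K)$.*

*(ii) $A\subseteq\Gamma(P)$ and $A'\subseteq\Gamma(P')$.*

*(iii) If neither knot contains the other, then $X\le\min\{|A|,|A'|\}-2$. In particular, two rows of $A$ have no open cell in $P'$, and two rows of $A'$ have none in $P$.*

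*Proof.* For $i\in I$ we have $g(I)>g(I\setminus\{i\})\ge g(I)-u_i(K)$. For $i\notin I$ we have $g(I)+1>g(I\cup\{i\})\ge g(I)+u_i(K)$. This proves (i).

If $i\in A$, then $a(i,P)-a(i,P')=u_i(K)-u_i(K')>0$. This and symmetry prove (ii).

For (iii), (4.1) gives $g(I\cap I')\le g(I')-1$ and $g(I\cup I')\le g(I)+|A'|-1$. By (A.1), $X\le|A'|-2$. Exchanging the two knots gives $X\le|A|-2$. ∎

## B. PROOF OF THEOREM 1

The first assertion follows from (3.2) and (A.2).

**Part (a).** Let $\Omega_1$ be the staircase, and suppose that two knots are incomparable. By Lemma 2(iii), two rows of $A$ have only structural zeros in $P'$. In each column of $P'$, at least one of these two cells is in $\Omega_1$. Of the two rows, let $i$ be the one whose part of $\Omega_1$ is larger. Then $\{i\}\times P'\subseteq\Omega_1$. Likewise, $\{i'\}\times P\subseteq\Omega_1$ for some $i'\in A'$.

By Lemma 2(ii), row $i$ has an open cell in $P$ and row $i'$ has one in $P'$. Their parts of $\Omega_1$ are therefore incomparable, a contradiction. Ordering the rows so that every knot is an initial segment gives (4.2).

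To justify (4.3), let $I$ be a knot and let $S\ne I$ have the same size $s$. The knot $S^*$ is comparable with $I$. In each of the cases $S^*\subsetneq I$, $S^*=I$, and $S^*\supsetneq I$, Lemma 1 and (4.1) give $g(S)\le g(S^*)-|S^*\setminus S|<g(I)$. So $I$ is the unique maximizer of $g$ among sets of size $s$. With at most one zero per column, $g$ on such sets is a constant plus the sum of the scores (4.3).

**Part (b).** Let $\mathcal F$ be the family of knots of one size. Call column $j$ *mixed* if $v_j$ takes both a positive and a negative value on $\mathcal F$. Choose partners as follows. A mixed column belongs to the partner of $I$ when $v_j(I)>0$. Any other column belongs to all partners if $v_j\ge0$ on $\mathcal F$, and to none otherwise. For two members of $\mathcal F$, the sets $P,P'$ then consist of mixed columns. By Lemma 2(iii), $|P|,|P'|\le d$.

Fix $I\in\mathcal F$ with partner $K$. By Lemma 2(i), a row of $I$ that is missing from some member of $\mathcal F$ has $u_i(K)\le d$. A row outside $I$ that lies in some member has $u_i(K)\ge1-d$. Since $a(\cdot,j)$ varies by at most $d$ on $\mathcal F$, mixed columns have $|v_j(I)|\le d-1$. Let $Q$ and $Q'$ be the sets of mixed columns inside and outside $K$.

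Let $D$ consist of the rows of $I$ missing from some member, keeping only $2d$ of them if there are more. Either $I\setminus D$ lies in every member, or $a(D,j)\ge d$ for all $j$. In both cases $v_j(I\setminus D)\le-1$ for every mixed $j$. Hence
$$g(I)\ge g(I\setminus D,K\setminus Q)\ge g(I)-2d^2+|Q|.$$
Similarly, let $D'$ consist of the rows outside $I$ that lie in some member, keeping only $2d$ if there are more. Then $v_j(I\cup D')\ge1$ for every mixed $j$, and
$$g(I)+|D'|\ge g(I\cup D',K\cup Q')\ge g(I)+(1-d)|D'|+|Q'|.$$
Thus $|Q|,|Q'|\le2d^2$. By Lemma 2(i), a member of $\mathcal F$ is determined by $P\subseteq Q$ and $P'\subseteq Q'$. Therefore
$$|\mathcal F|\le\Big\{\sum_{s\le d}\binom{2d^2}{s}\Big\}^2\le(2ed)^{2d}.$$
There are $m+1$ possible sizes.

**Part (c).** Group the knots by $(|I|,|K(I)|)$. There are at most $(m+1)n$ groups. For two distinct knots in one group, put $\alpha=|A|=|A'|$ and $\lambda=|P|=|P'|$. By Lemma 2(iii), one of $A\times P'$ and $A'\times P$ has fewer than $\alpha/2$ open cells.

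If $\alpha\ge t$, the $t$ sparsest rows of that array contain at most $(t-1)/2$ open cells. As there is no $t\times t$ block of structural zeros, $\lambda-(t-1)/2\le t-1$. So in all cases
$$|I\triangle I'|\le2t-2\quad\text{or}\quad|K\triangle K'|\le3t-3.$$
Fix one knot in each group, and recall that $K$ determines $I$. We obtain
$$N\le(m+1)n\{(m+1)^{2t-2}+n^{3t-3}\}\le(m+n)^{3t}.$$

**Part (d).** Let the groups be $R_1,\dots,R_k$, and fix integers $0\le l_s\le|R_s|$. For $L\subseteq C$, with $x_+=\max\{x,0\}$, define
$$f_s(L)=\sum_{i\in R_s}u_i(L)_+,\qquad \tilde f_s(L)=l_s+\sum_{i\in R_s}(u_i(L)-1)_+,$$
$$\Phi(L)=\sum_{s=1}^k\min\{f_s(L),\tilde f_s(L)\}-c(L).$$

We first show that $\Phi$ is supermodular. Both $f_s$ and $\tilde f_s$ are supermodular, and $f_s-\tilde f_s$ is nondecreasing. So, given $L,L'$, the only case to check is that the minimum is $f_s$ at $L\cap L'$ and $\tilde f_s$ at $L\cup L'$.

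Because $\Omega$ is a staircase on $R_s$, we may assume $\Gamma(L\setminus L')\cap R_s\subseteq\Gamma(L'\setminus L)$. For $i\in R_s$ put $x=u_i(L\cap L')$, $y=a(i,L\setminus L')$, and $z=a(i,L'\setminus L)$. Either $y=0$ or $z\ge1$, so convexity gives
$$x_++(x+y+z-1)_+\ge(x+y)_++(x+z-1)_+.$$
Summing yields $f_s(L\cap L')+\tilde f_s(L\cup L')\ge f_s(L)+\tilde f_s(L')$, as required.

Now let $I$ be a knot with $|I\cap R_s|=l_s$ for all $s$, and let $K$ be a partner. Then $\Phi(K)=g(I)$. Using all the $f_s$, or all the $\tilde f_s$, gives
$$\Phi(L)\le g(I(L)),\qquad\Phi(L)\le g(I(L))-|I(L)|+|I|.$$
By (4.1), if $L\subseteq K$ or $L\supseteq K$, then $\Phi(L)\le g(I)$, with equality only if $I(L)=I$.

Let $L$ be any maximizer of $\Phi$. Then $\Phi(L\cap K)+\Phi(L\cup K)\ge2g(I)$. Hence $I(L\cap K)=I(L\cup K)=I$, and so
$$I=I(L)\quad\text{for every maximizer }L\text{ of }\Phi. \tag{B.1}$$
Thus $(l_1,\dots,l_k)$ determines the knot, and $N\le\prod_s(|R_s|+1)\le(1+m/k)^k$.

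**Part (e).** Let $\mathcal S=\{\Gamma(P):P\subseteq C\}$. If $\mathcal S$ shatters a set of rows, then each of these rows has a column open in that row and in none of the others. So $\mathcal S$ has Vapnik–Chervonenkis dimension at most $\nu$.

We use the following consequence of the theorem of Vapnik and Chervonenkis (1971). Every nonempty finite set $D$ has a *sample*: a sequence of $O(\nu)$ elements whose relative frequency in each $S\in\mathcal S$ is within $1/16$ of $|D\cap S|/|D|$.

Take two knots with partners $K(I)$ and $K(I')$. We have $X\le\min\{|A|,|A'|\}$, by Lemma 2(iii) if they are incomparable and because $X=0$ otherwise. Put $\chi(S)=|I\cap S|-|I'\cap S|$. Lemma 2(ii) gives
$$\chi(\Gamma(P))-\chi(\Gamma(P'))\ge|A|+|A'|-X\ge|I\triangle I'|/2.$$
Hence
$$|I\triangle I'|\le4\max_{S\in\mathcal S}|\chi(S)|. \tag{B.2}$$

Let $M(\rho)$ be the largest number of knots within Hamming distance $\rho$ of one knot $I_0$. For each such knot $I$, record the sizes of $I\setminus I_0$ and $I_0\setminus I$, and a sample of each if it is nonempty. There are $(m+1)^{O(\nu)}$ possible records. Two knots with the same record have $|\chi(S)|\le\rho/8$ for all $S\in\mathcal S$. By (B.2) they are within distance $\rho/2$. Therefore $M(\rho)\le(m+1)^{O(\nu)}M(\rho/2)$. Since $N=M(m)$ and $M(\rho)=1$ for $\rho<1$, part (e) follows. ∎

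## C. PROOF OF THEOREM 2

We use a standard midpoint argument (see Kaibel and Weltge 2015). Suppose that in a family of infeasible candidates, the sum of any two distinct members is also the sum of two feasible candidates. Then no inequality of a description is violated by two members. Every description is therefore at least as large as the family. In all our examples the first column is fully open.

**Parts (i) and (iii).** Take $k$ fully open $2q\times q$ arrays along the diagonal, with structural zeros between them. In each array, give the rows the provisional sums $q,q,q-1,q-1,\dots,1,1$ and the columns the sums $1,3,\dots,2q-1$. Let $g_0$ be the function (3.1) for these data. It is additive over the arrays.

In one array, the $l$th row sum is $q-\lfloor(l-1)/2\rfloor$, and $q-\lfloor l/2\rfloor$ column sums are at least $l$. So the first $s$ rows have $g_0=\lfloor s/2\rfloor$. No other $s$ rows have a larger value, and for even $s$ all others have a smaller one. Thus $g_0(I)\le|I|/2$, with equality exactly when $I$ meets every array in an initial segment of even length. Call these $(q+1)^k$ sets *even*.

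Some even number $\sigma$ with $2\le\sigma\le m-2$ is the size of at least $(q+1)^k/(qk+1)$ even sets. Add 1 to every row sum. Add two fully open columns with sums $\sigma/2-1$ and $(m+\sigma)/2+1$, and put $c_1=m-\sigma$. The row and column totals agree, and
$$g(I)=g_0(I)+|I|-\min\{\sigma/2-1,|I|\}-\min\{(m+\sigma)/2+1,|I|\}.$$
If $|I|\le\sigma/2-1$, then $g(I)\le0$. If $|I|\ge(m+\sigma)/2+1$, then $g(I)\le|I|-\sigma$. In between,
$$g(I)=g_0(I)-\sigma/2+1\le\lfloor(|I|-\sigma)/2\rfloor+1.$$
Every candidate has $b(I)\ge(|I|-\sigma)_+$. So (3.2) can fail only for an even set $I$ of size $\sigma$, for which $g(I)=1$. A candidate is therefore infeasible exactly when its zero set is even.

Given two distinct even sets of size $\sigma$, exchange one row lying only in the first with one lying only in the second. Neither resulting set is even, and the sum of the two candidates is unchanged. The midpoint argument proves (i).

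The pattern in (iii) contains the example with $q=1$ and $k=\nu$. Give all other rows and columns sum zero.

**Part (ii).** Put
$$\beta=\lfloor t/6\rfloor,\quad \ell=\lfloor\sqrt m/10\rfloor,\quad \zeta=m^{-3/t},\quad \mu=m\zeta^\beta,\quad \sigma=\lfloor\mu/2\rfloor.$$
Then $\sqrt m\le\mu=o(m)$. In $\ell$ columns, make each cell a structural zero independently with probability $\zeta$. The expected number of $t\times t$ blocks of structural zeros is at most $m^{2t}\zeta^{t^2}=m^{-t}$. By Chernoff's bound and a union bound, for large $m$ there is an outcome with no such block in which:

- any $\beta$ columns have at least $\sigma$ common zero rows;
- any $\beta+1$ columns have at most $\mu/100$ common zero rows;
- each column has at most $m/4$ structural zeros.

Give each of these columns sum 1. Add two fully open columns with sums $\sigma-\ell+\beta-1$ and $m-\beta+1$. Put $c_1=m-\sigma$ and all $r_i=2$.

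For each set $B$ of $\beta$ random columns, choose a set $E_B$ of $\sigma$ common zero rows. The candidate with zero set $E_B$ is infeasible. Its zero rows need $2\sigma$ ones, and the columns in $C$ can supply at most $(\ell-\beta)+(\sigma-\ell+\beta-1)+\sigma=2\sigma-1$.

Let $B\ne B'$. Exchange half of $E_B\setminus E_{B'}$, rounded down, with as many rows of $E_{B'}\setminus E_B$. Each of the two resulting sets $E$ has at least $(\sigma-1)/2$ rows in each of $E_B$ and $E_{B'}$. So each random column outside $B\cap B'$ has at least $(\sigma-1)/2-\mu/100\ge\ell$ open cells in $E$.

We complete the candidate with zero set $E$ to a table. Choose a set $B_0\supseteq B\cap B'$ of $\beta-1$ random columns. Place the ones of the other random columns greedily in distinct rows of $E$. The first added column has its ones in the remaining rows of $E$. Place the ones of $B_0$ in distinct rows outside $E$. The second added column has ones everywhere except in those $\beta-1$ rows. All marginal sums are correct.

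The midpoint argument now gives at least $\binom{\ell}{\beta}\ge\gamma_tm^{\beta/2}$ inequalities. ∎

## D. PROOF OF THEOREM 3

**Part (i).** We use a weighted recursion over intervals of cyclic flats. It is modeled on the recursions of Plesken and Bächler (2014) and Eberhardt (2014) for the Tutte polynomial.

Let $G\subseteq H$ be knots, and let $[G,H]$ be the set of knots between them. Call $b\in\{0,1\}^{H\setminus G}$

- *low* on $[G,H]$ if $b(H\setminus F)\le g(H)-g(F)$ for all $F\in[G,H]$;
- *high* on $[G,H]$ if $b(F\setminus G)>g(F)-g(G)$ for all $F\in[G,H]$ other than $G$.

We claim that for each $b$ there is exactly one $F\in[G,H]$ such that the restrictions of $b$ are low on $[G,F]$ and high on $[F,H]$. Extend $b$ by zeros and put $f(S)=g(S)-b(S)$. The two conditions say that $F$ maximizes $f$ on $[G,F]$ and uniquely maximizes it on $[F,H]$. An inclusion-maximal maximizer on $[G,H]$ has these properties.

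Suppose that $F$ and $F'$ both have them. By supermodularity and (A.2),
$$f((F\cup F')^*)+f((F\cap F')^*)\ge f(F)+f(F').$$
By Lemma 1, $(F\cap F')^*\in[G,F']$, so its value is at most $f(F')$. Hence $(F\cup F')^*\in[F,H]$ has value at least $f(F)$, and it must equal $F$. Thus $F'\subseteq F$, and the claim follows by symmetry.

Give $b$ the weight
$$z^{\,b(H\setminus G)-g(H)+g(G)}\prod_{i\in H\setminus G}p_i^{b_i}(1-p_i)^{1-b_i}.$$
Let $L_{GH}(z)$ and $U_{GH}(z)$ be the total weights of the low and the high vectors, so that $L_{GG}=U_{GG}=1$. For $G\ne H$ the claim gives
$$L_{GH}+U_{GH}=z^{g(G)-g(H)}\prod_{i\in H\setminus G}(1-p_i+p_iz)-\sum_{G\subsetneq F\subsetneq H}L_{GF}U_{FH}, \tag{D.1}$$
where the sum is over knots. Only nonpositive powers of $z$ occur in $L_{GH}$, and only positive powers in $U_{GH}$. So (D.1) determines both from smaller intervals. Computing all of them takes $O(N^3m^2)$ operations.

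By Lemma 1, all knots lie between $G=\emptyset^*$ and $H=R^*$, and $g(G)\ge|G|$ and $g(H)\ge c_1$. Both inequalities are equalities because a feasible column exists. A candidate is thus feasible exactly when it is 1 on $G$, 0 outside $H$, and low on $[G,H]$. The probability that $Z$ is a feasible column is therefore
$$\prod_{i\in G}p_i\prod_{i\notin H}(1-p_i)\times\{\text{coefficient of }z^0\text{ in }L_{GH}\}.$$
Replacing some $p_i$ by 0 or 1 conditions on those entries. Hence $m+1$ evaluations let us draw the entries in turn with their exact conditional probabilities.

**Part (ii).** A supermodular function can be maximized in polynomial time (Grötschel, Lovász, and Schrijver 1981). We can test (4.1) with $m$ such maximizations. It is therefore enough, here and in part (iii), to produce a list containing every knot.

For $k$ staircases, a suitable partition of the rows is a chain partition of a partial order, and it can be found by bipartite matching. Maximize $\Phi$ for each $(l_1,\dots,l_k)$ and apply (B.1).

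Suppose instead that there is no $t\times t$ block of structural zeros. For each pair of sizes, alternately maximize $g(I',K')$ over $I'$ and over $K'$ of those sizes, until neither step improves it. Each step is a sort. The values are integers of size $O(mn)$, so the process stops in polynomial time.

Let $I$ be a knot such that $I$ and $K=K(I)$ have these sizes. Put $\alpha=|A|=|A'|$ and $\lambda=|P|=|P'|$. By (A.1), (4.1), and the stopping rule,
$$\begin{aligned}X-\alpha&\le g(I,K)-g(I',K')\\&\le g(I,K)+g(I',K')-g(I,K')-g(I',K)\\&=a(A,P)+a(A',P')-X\ \le\ 2\alpha\lambda-X.\end{aligned}$$
If $\lambda\ge1$, then $X\le3\alpha\lambda/2$. So at least a quarter of the cells of $A\times P'$, or of $A'\times P$, are structural zeros. By the theorem of Kővári, Sós, and Turán (1954), an array with this density of zeros contains a $t\times t$ block of zeros once both sides exceed a constant $M_t$. Hence $\min\{\alpha,\lambda\}\le M_t$.

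List all sets within distance $2M_t$ of $I'$, and all sets $I(L)$ with $L$ within distance $2M_t$ of $K'$. This list contains $I$.

**Part (iii).** We approximate an unknown knot in rounds and try all possible outcomes of each round. Combining guessed samples with a linear program follows Arora, Karger, and Karpinski (1999).

Regard $V=R\cup C$ as the vertex set of the bipartite graph of open cells, with neighborhoods $\Gamma(w)$. Fix a knot $I$, put $K=K(I)$, and let $x$ be the indicator of $I\cup K$. Define
$$\tau_j=c_j,\qquad\tau_i=a(i,C)-r_i+\tfrac12,\qquad\mu_w=x(\Gamma(w))-\tau_w.$$
Then $\mu_j=v_j(I)$ and $\mu_i=u_i(K)-1/2$. So $x_w=1$ exactly when $\mu_w>0$, and $|\mu_i|\ge1/2$ for rows.

For every $\delta\in[0,1]^V$,
$$\sum_{i,j:\,x_i=x_j}a_{ij}\delta_i\delta_j\le2\sum_w|\mu_w|\delta_w. \tag{D.2}$$
To see this, take $A\subseteq I$ and $P\subseteq K$. Expanding $g(I\setminus A,K\setminus P)\le g(I)$ gives
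$$a(A,P)\le\sum_{i\in A}u_i(K)+\sum_{j\in P}v_j(I).$$
For $A'$ and $P'$ disjoint from $I$ and $K$, expanding $g(I\cup A',K\cup P')\le g(I)+|A'|$ gives
$$a(A',P')\le\sum_{i\in A'}\{1-u_i(K)\}-\sum_{j\in P'}v_j(I).$$
Each term on the right sides is at most $2|\mu_w|$. Adding proves (D.2) for zero-one $\delta$. The general case follows by including each vertex $w$ independently with probability $\delta_w$.

For $y\in[0,1]^V$, put $\chi=x-y$, $\delta_w=|\chi_w|$, and $E(y)=\sum a_{ij}\delta_i\delta_j$. Let $\varepsilon=1/200$ and $\eta=1/(m+n)$. The *levels* are $h=\eta,2\eta,4\eta,\dots$, ending with the first that exceeds $m+n$. One round replaces $y$ by a vector $y'$ as follows.

For each level, let $S_h$ be the union of the neighborhoods with $\delta(\Gamma(w))\le h$. On each side of the graph, a minimal subfamily with the same union yields a permutation submatrix. So $S_h$ is a union of at most $2\nu$ of these neighborhoods, and $\delta(S_h)\le2\nu h$.

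Draw independent vectors that equal $2\nu h\,\mathrm{sign}(\chi_w)$ times the $w$th unit vector with probability $\delta_w/(2\nu h)$, for $w\in S_h$, and are zero otherwise. By Hoeffding's inequality, some average $z_h$ of $O(\nu^2\log(m+n))$ such vectors satisfies
$$|z_h(\Gamma(w))-\chi(\Gamma(w)\cap S_h)|\le\varepsilon h\quad\text{for all }w.$$
The algorithm guesses all the $S_h$ and $z_h$. There are $\exp\{O(\nu^2\log^3(m+n))\}$ possibilities, and we analyze the correct one.

Let $h_w$ be the least level $h$ with $\Gamma(w)\subseteq S_h$, and put $\hat\mu_w=(y+z_{h_w})(\Gamma(w))-\tau_w$. Then
$$h_w\le2\delta(\Gamma(w))+\eta,\qquad|\hat\mu_w-\mu_w|\le\varepsilon h_w.$$
By linear programming, find $y'\in[0,1]^V$ minimizing $\sum h_w|y'_w-y_w|$ subject to
$$|y'(\Gamma(w))-\tau_w-\hat\mu_w|\le\varepsilon h_w,\qquad y'_w=1\text{ if }\hat\mu_w>\varepsilon h_w,\qquad y'_w=0\text{ if }\hat\mu_w<-\varepsilon h_w.$$
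The vector $x$ satisfies these constraints. Defining $\chi'$ and $\delta'$ from $y'$, we therefore have
$$\Lambda:=\sum_wh_w\delta'_w\le2\sum_wh_w\delta_w\le8E(y)+2.$$
The constraints also give $|\chi'(\Gamma(w))|\le2\varepsilon h_w$ for all $w$, and $|\mu_w|\le2\varepsilon h_w$ whenever $\delta'_w>0$. Hence, by (D.2),
$$E(y')=2\sum_{x_i=x_j}a_{ij}\delta'_i\delta'_j-\sum_{i,j}a_{ij}\chi'_i\chi'_j\le8\varepsilon\Lambda+2\varepsilon\Lambda\le0.4E(y)+0.1.$$

Start from $y=0$, where $E(y)\le mn$. After $O(\log(m+n))$ rounds, $E(y)\le1$. In the next round $\Lambda\le10$. A row with $\delta'_i>0$ has $h_i\ge|\mu_i|/(2\varepsilon)\ge50$, so $\delta'_i\le1/5$. Rounding the row coordinates of $y'$ thus returns $I$.

We try every sequence of guesses and discard a branch when a step is undefined or its linear program is infeasible. This lists every knot in time $\exp\{O(\nu^2\log^4(m+n))\}$. The bound absorbs the exhaustive computation of $\nu$. It also absorbs the growth of bit lengths, which is by a polynomial factor per round. ∎
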